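# Detecting curvature in high dimensions with Fisher-Gaussian kernels

Claude

*Autonomous unpublished manuscript*

The Fisher-Gaussian (FG) kernel is a von Mises-Fisher distribution on a sphere, blurred by Gaussian noise. As the radius grows, it flattens into a Gaussian. This article asks how large the radius can be before $n$ observations in $\mathbb R^d$ no longer reveal that the kernel is curved. For $n$ proportional to $d$, the answer changes abruptly at $n_*=d/\theta^2$, where $\theta$ is the share of the tangential variance that is not noise. The largest detectable radius is of order $d^{3/4}$ below $n_*$, of order $d$ above $n_*$, and $d^{5/6+o(1)}$ at $n_*$. We obtain the limit of the Bayes factor and the exact asymptotic optimal power whenever $|n-n_*|\ge d^{2/3+\eta}$. Above the threshold, not knowing the axis of the kernel is asymptotically equivalent to losing $n_*$ observations. The optimal test is a ridge-corrected sphere fit below the threshold, and a correlation with the last principal component above it.

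## 1 Introduction

Mukhopadhyay, Li and Dunson (2020) introduced the FG kernel as a building block for densities with curved support. It is the law of
$$x=c+ry+\sigma\epsilon,\qquad y\sim \mathrm{vMF}(\mu,\tau),\quad \epsilon\sim N(0,I_d),\tag{1}$$
with $y$ and $\epsilon$ independent. What separates it from a Gaussian is the curvature $1/r$. Their theory concerns the fitted density, with $d$ fixed. One of their applications, however, has 32 variables and as few as 50 training points per class. This raises the question of whether the curvature can be seen at all when $n$ is comparable to $d$.

Two simple observations suggest opposite answers. Any $n\le d$ points in general position lie on a hyperplane, and also on a sphere of every sufficiently large radius, so closeness of fit says nothing. On the other hand, a spherical cap bends in $d-1$ directions at once, so its departure from flatness grows with $d$. We determine how these effects balance. Up to constants, which are given in Section 4, the result is as follows.

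| Sample size | Largest detectable radius |
|---|---|
| $n\le n_*-d^{2/3+\eta}$ | $\sqrt d\,\{nn_*/(n_*-n)\}^{1/4}$ |
| $n$ within $d^{2/3+o(1)}$ of $n_*$ | $d^{5/6+o(1)}$ |
| $n\ge n_*+d^{2/3+\eta}$ | $\sqrt d\,(n-n_*)^{1/2}$ |

There is a large literature on fitting spheres in fixed dimension; see Chernov (2010). It includes adjusted least squares (Kukush et al., 2004), spherical principal components (Li et al., 2022), and root-$n$ estimation under unknown noise (Capitao-Miniconi and Gassiat, 2022). In growing dimension, Cutting et al. (2017) derived optimal tests of uniformity on a known sphere, and Chen et al. (2025) studied the bias of a curvature estimator. We know of no earlier detection boundary for the curvature of a noisy sphere in growing dimension.

The closest statistical results concern spiked covariance matrices. A flat kernel has one small covariance eigenvalue, and $n_*$ is the sample size at which the smallest sample eigenvalue leaves the bulk (Baik et al., 2005; Baik and Silverstein, 2006). The limits of testing for the presence of a spike are known (Onatski et al., 2013; Perry et al., 2018; Johnstone and Onatski, 2020). In our problem both hypotheses have asymptotically the same spike, and the optimal tests use the distances of the observations from their mean.

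The closest mathematical results concern the spherical spin glass in a weak external field (Baik et al., 2021; Landon and Sosoe, 2020; Collins-Woodfin, 2022). The field strengths $n^{-1/4}$ and $n^{-1/2}$, and the two-state response behind the hyperbolic cosine in Theorem 1, all appear there. Those papers treat Wigner couplings, a field independent of the couplings, and a fixed temperature. We show that the FG marginal likelihood is asymptotically a partition function of this kind. Here the couplings form a spiked Wishart matrix, the field is a function of the same data, and the model may approach its critical point.

Section 2 approximates the likelihood of a weakly curved kernel. Section 3 defines the tests, Section 4 states the main results, and Section 5 discusses their scope. All proofs are in the Appendix.

## 2 The Fisher-Gaussian kernel and its flat limit

Let $C_d(\tau)$ be the von Mises-Fisher normalizing constant. By Lemma 1 of Mukhopadhyay et al. (2020), the density of (1) is
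$$f(x)\propto \frac{\exp\{-\|x-c\|^2/(2\sigma^2)\}}{C_d(\|\tau\mu+r(x-c)/\sigma^2\|)}.\tag{2}$$

Write $A_d(\tau)=-\partial_\tau\log C_d(\tau)=I_{d/2}(\tau)/I_{d/2-1}(\tau)$. The vector $y$ has mean $A_d(\tau)\mu$. Its variance is $\partial_\tau A_d(\tau)$ along $\mu$, and $A_d(\tau)/\tau$ in each orthogonal direction. The classical expansion $A_d(\tau)/\tau=\sum_k2/(\tau^2+j_k^2)$, over the positive zeros of the Bessel function $J_{d/2-1}$, shows that $A_d(\tau)/\tau$ decreases from $1/d$ to $0$. Hence $0\le\partial_\tau A_d\le A_d/\tau$, and $E\|y\|^2=1$ gives
$$1=A_d(\tau)^2+\{d-\kappa(\tau)\}A_d(\tau)/\tau,\qquad 0\le\kappa(\tau)\le1.\tag{3}$$
Bounds of this type go back to Amos (1974).

To let $r$ grow while the kernel keeps its position and size, put
$$\ell=rA_d(\tau),\quad v=r^2A_d(\tau)/\tau,\quad m=c+\ell\mu,\quad s^2=v+\sigma^2,\quad\theta=v/s^2 .$$
Here $m$ is the mean and $s^2$ is the variance in each tangential direction. We have
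$$\tau=r\ell/v,\qquad r^2=\ell^2+\{d-\kappa(\tau)\}v.\tag{4}$$
The parameters $(m,s,\theta,\mu,r)$, with $r^2\ge d\theta s^2$, determine the kernel. As $r\to\infty$ it converges to the *flat kernel* $N\{m,s^2(I-\theta\mu\mu')\}$, which we label $r=\infty$. From now on $r$ and $\ell$ are measured in units of $s$.

Let $X$ be the $n\times d$ matrix of independent observations $x_1,\dots,x_n$, and let $\phi$ be the $N(0,I_d)$ density. Define $q\in\mathbb R^n$, $b$ and $a_0$ by
$$q_i=\frac{\|x_i\|^2-d}{\sqrt{2d}},\qquad b=\frac{\theta\sqrt{d/2}}{\ell},\qquad a_0=\frac{\theta}{1-\theta}.$$

**Lemma 1.** *Let $m=0$ and $s=1$. Let $\theta\in(0,1)$ be fixed, $n\asymp d\to\infty$ and $r\gtrsim d^{3/4}$. There is $a=a_0\{1+O(b^2)\}$, not depending on $\mu$, such that the joint density of the sample is within $o(1)$ in $L_1$ of*
$$(1+a+ab^2)^{n/2}\exp\Big(-\frac a2\|X\mu+bq\|^2\Big)\prod_{i=1}^n\phi(x_i).\tag{5}$$
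*If $r\gtrsim d^{5/6}$, one may take $a=a_0$.*

For the flat kernel, (5) is exact with $a=a_0$ and $b=0$. Thus the squared norm acts as one extra coordinate, and curvature tilts the thin direction of the kernel from $(\mu,0)$ to $(\mu,b)$.

## 3 Tests for Curvature

### 3.1 Hypotheses

We test $r=\infty$ against a finite $r$, with $\theta$ given and $(m,s,\mu)$ unknown. Fix $\alpha\in(0,1)$. Among tests with level at most $\alpha$ for every $(m,s,\mu)$, let $\mathrm{pow}(n,d,r)$ be the supremum of the worst-case power over $(m,s,\mu)$. For a fixed $p\in(\alpha,1)$, the *largest detectable radius* is
$$r^\dagger(n,d)=\sup\{r:\mathrm{pow}(n,d,r)\ge p\}.$$

Let $P_r$ be the law of $X$ when $m=0$, $s=1$ and $\mu$ has the uniform prior. The Bayes factor for curvature is $\mathrm{BF}=dP_r/dP_\infty$.

### 3.2 Test Statistics

Put
$$n_*=\frac d{\theta^2},\qquad\delta=1-\min\Big(\frac n{n_*},\frac{n_*}n\Big),\qquad z=(1-\theta)\Big(1-\frac d{n\theta}\Big).$$
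Standardize the data by $\hat x_i=(x_i-\bar x)/\hat s$, where $\hat s^2=\sum_i\|x_i-\bar x\|^2/(nd)$. Let $\hat X$ and $\hat q$ be $X$ and $q$ computed from the $\hat x_i$.

**Below the threshold.** Define
$$\hat F=\min_{\beta\in\mathbb R^d}\big\{\|\hat q-\hat X\beta\|^2-nz\|\beta\|^2\big\},\qquad T_-=\sqrt{\frac{\delta}{2n}}\Big(n-\frac{\hat F}{1-\theta}\Big),$$
with $T_-=0$ if the minimum does not exist. Regressing squared norms on coordinates is the usual algebraic sphere fit. Here it carries a ridge penalty, which is negative when $n>d/\theta$.

**Above the threshold.** Let $\hat w\in\mathbb R^n$ be the vector of scores on the last principal component of $\hat X$, scaled to unit length. Define
$$T_+=|\hat w'\hat q|.$$
This statistic does not involve $\theta$.

Both statistics are invariant under translation, rotation and rescaling of the data. Their laws therefore do not depend on $(m,s,\mu)$.

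## 4 Asymptotic Properties

Define the signal strength $\Delta\ge0$ by
$$\Delta^2=\begin{cases}\dfrac{\theta^6d^2}{8r^4}\cdot\dfrac{nn_*}{n_*-n}, & n<n_*,\\[3mm] \dfrac{\theta^4d}{2(1-\theta)r^2}\,(n-n_*), & n>n_*.\end{cases}\tag{6}$$
We let $n\to\infty$ under the following assumptions.

A. The parameter $\theta\in(0,1)$ is fixed, and $d/n$ is bounded away from $0$ and $\infty$.

B. For some fixed $\eta>0$, $|n-n_*|\ge d^{2/3+\eta}$.

C. The radius varies with $n$ so that $\Delta$ stays bounded.

Assumption A allows $n<d$. Assumption B allows $n/n_*\to1$, up to an arbitrarily small power from the usual critical window of spiked models.

**Theorem 1.** *Under assumptions A–C, the following hold under $P_\infty$.*

*a. If $n<n_*$, then $T_-\Rightarrow N(0,1)$ and*
$$\mathrm{BF}=\exp(\Delta T_--\Delta^2/2)+o_P(1).$$

*b. If $n>n_*$, then $T_+\Rightarrow|N(0,1)|$ and*
$$\mathrm{BF}=e^{-\Delta^2/2}\cosh(\Delta T_+)+o_P(1).$$

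**Theorem 2.** *Let $\Phi$ be the standard normal distribution function and $k_\alpha=\Phi^{-1}(1-\alpha)$. Under assumptions A–C,*
$$\mathrm{pow}(n,d,r)=o(1)+\begin{cases}\Phi(\Delta-k_\alpha),& n<n_*,\\ \Phi(\Delta-k_{\alpha/2})+\Phi(-\Delta-k_{\alpha/2}),& n>n_*.\end{cases}$$
*This power is attained by rejecting for large $T_-$ and large $T_+$, respectively. It cannot be improved when $m$ and $s$ are known.*

Let $\Delta_-$ and $\Delta_+$ be the values of $\Delta$ at which these two power functions equal $p$.

**Corollary 1.** *Under assumptions A and B,*
$$r^\dagger\sim\Big\{\frac{\theta^6d^2\,nn_*}{8\Delta_-^2(n_*-n)}\Big\}^{1/4}\ \ (n<n_*),\qquad r^\dagger\sim\Big\{\frac{\theta^4d\,(n-n_*)}{2(1-\theta)\Delta_+^2}\Big\}^{1/2}\ \ (n>n_*).$$
*If instead $|n-n_*|\le d^{2/3+o(1)}$, then $r^\dagger=d^{5/6+o(1)}$.*

For example, take $\theta=1/2$, $\alpha=0.05$ and $p=0.8$. Then $r^\dagger$ is asymptotically about $0.25\,d^{3/4}$ for $n=3d$, and about $0.089\,d$ for $n=5d$.

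**Remark 1.** Suppose that $m$, $s$ and the axis $\pm\mu$ are known, and that $nb^2$ is bounded. By Lemma 1, the log likelihood ratio for either sign is
$$\tfrac n2\log(1+\theta b^2)-\tfrac12a_0b^2\|q\|^2\mp a_0b\,q'X\mu+o_P(1).$$
The central limit theorem then gives the limit in Theorem 1b, with $n$ in place of $n-n_*$ in (6). Above the threshold, an unknown axis thus costs $n_*$ observations. Below it, the loss is one of order: the limiting shift is proportional to the squared curvature $r^{-2}$ rather than to $r^{-1}$.

## 5 Discussion

Curvature is detectable even when $n<d$, and at radii far larger than the size $\sqrt d$ of the data cloud. Passing $n_*$ observations raises the detectable radius by a further factor of order $d^{1/4}$. Since $n_*=d(1+\sigma^2/v)^2$, the position of this transition depends strongly on the noise.

The results concern a single kernel and are asymptotic. They apply to a component of an FG mixture only when its observations are known and are analysed on their own. The test $T_-$ uses $\theta$, which cannot be estimated consistently below the threshold, because the flat models are then contiguous to the spherical Gaussian (Perry et al., 2018). We have not analysed the tests when $\Delta\to\infty$, as this is not needed to locate $r^\dagger$. Inside the critical window we obtain only the exponent $5/6$, and the limiting power there remains open.

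## 6 Appendix

Throughout, $m=0$, $s=1$, $\gamma=d/n$ and $\lambda=n/n_*=\theta^2/\gamma$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. "With high probability" means with probability tending to one.

### Proof of Lemma 1

Let $\nu=\theta(1-\theta)$, $u=\mu'x$, $q(x)=(\|x\|^2-d)/\sqrt{2d}$ and $H=\|\ell\mu+\theta x\|^2$. Substitute $c=-\ell\mu$, $\sigma^2=1-\theta$ and $\tau=r\ell/\theta$ in (2). This gives $\log(f/\phi)=\psi(H)$, where
$$\psi(H)=\text{const}-\frac H{2\nu}-\log C_d\Big(\frac{r\sqrt H}{\nu}\Big),\qquad \frac{d\psi}{dH}=\frac{k-1}{2\nu},\qquad k=\frac{rA_d(r\sqrt H/\nu)}{\sqrt H}>0.$$
Identity (3) at the argument $r\sqrt H/\nu$ reads $r^2=k^2H+(d-\kappa)\nu k$. With $N=H+\nu d-r^2$, this becomes
$$(1-k)\{(1+k)H+(d-\kappa)\nu\}=N-\kappa\nu.\tag{7}$$
By (4), $N=2\theta\ell\{u+bq(x)\}+O(1)$.

Suppose $N=O(r\log n)$. Then $H\sim r^2$, and (7) gives $1-k=O(r^{-1}\log n)$. The braces in (7) therefore equal $2r^2-\nu d+O(r\log n)$, so that
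$$\frac{d\psi}{dH}=-\frac{N}{2\nu(2r^2-\nu d)}+O(r^{-2}\log^2n).$$
Let $\psi_0$ be the value of $\psi$ at $N=0$, and integrate from there. On $E=\{|u|\le\log n,\ |q(x)|\le\log n\}$ we obtain
$$\log\frac f\phi=\psi_0-\frac a2\{u+bq(x)\}^2+O\Big(\frac{\log^3n}r\Big),\qquad a=\frac{a_0\ell^2}{r^2-\nu d/2}=a_0\{1+O(b^2)\}.\tag{8}$$

By (7), $\psi$ increases for $N<0$ and decreases for $N>1$. Hence $\sup\psi\le\psi_0+o(1)$. Integrating (8) over $E$ shows $e^{\psi_0}=O(1)$, so $f=O(\phi)$ everywhere.

Let $g$ be the probability density proportional to $\phi\exp[-a\{u+bq(x)\}^2/2]$. It is also $O(\phi)$. Both $f$ and $g$ thus give mass $O(n^{-2})$ to $E^c$, and $f/g=1+O(r^{-1}\log^3n+n^{-2})$ on $E$. Their squared Hellinger distance is $O(r^{-2}\log^6n+n^{-2})=o(1/n)$, so their $n$-fold products are within $o(1)$ in $L_1$. Replacing $a$ by $a_0$ adds $O(b^2\log^2n)$ to the error in (8), which is $o(n^{-1/2})$ if $r\gtrsim d^{5/6}$.

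It remains to normalize $g$. With $\omega=b/\sqrt{2d}=O(1/r)$,
$$E_\phi e^{it\{u+bq(x)\}}=(1-2it\omega)^{-d/2}\exp\Big\{-it\omega d-\frac{t^2}{2(1-2it\omega)}\Big\}.$$
For all real $t$, the logarithm has nonpositive real part $-t^2(1+b^2)/2+O(\omega^2t^4)$ and imaginary part $O(\omega|t|^3)$. The real part of the characteristic function is thus $e^{-t^2(1+b^2)/2}+O\{\omega^2(t^4+t^6)\}$. Averaging over $t\sim N(0,a)$ gives
$$E_\phi\exp[-a\{u+bq(x)\}^2/2]=(1+a+ab^2)^{-1/2}+O(r^{-2}).$$
Since $n/r^2\to0$, (5) follows. $\square$

### Proof of Theorem 1

Passing to subsequences, assume that $\gamma$, $\delta$ and $\Delta$ converge. Assumption B gives
$$n\delta^3\gtrsim n^{3\eta},\tag{9}$$
which is used repeatedly to discard error terms. All probabilities are under $P_\infty$. The quantities below are rotation invariant, so we may take $X=(\sqrt{1-\theta}\,\xi,\ X_0)$, where the $n\times d$ matrix $(\xi,X_0)$ has independent standard normal entries.

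Let $S=X'X/n$ have eigenvalues $t_1\le\dots\le t_d$. Put $W=XX'/n$ and $e=(1,\dots,1)'/\sqrt n$, and recall that $\|W\|=O_P(1)$. We need three lemmas.

**Lemma 2.** *a. If $n<n_*$, then $t_1-z\gtrsim\delta^2$ with high probability, and*
$$\sum_j\frac1{t_j-z}=na_0+o_P\big(\sqrt{n/\delta}\big),\qquad\sum_j\frac1{(t_j-z)^2}=\frac{n^2a_0^2}{d\delta}\{1+o_P(1)\}.$$

*b. If $n>n_*$, put $\vartheta_0=\gamma/\theta=\theta(1-\delta)$. Then $t_1=z+o_P(\delta^2)$ and*
$$\sum_{j\ge2}\frac1{t_j-t_1}=\frac{n\vartheta_0}{1-\vartheta_0}+o_P(n\delta).$$
*With high probability, $t_2-t_1\gtrsim\delta^2$ and $\sum_{j\ge2}(t_j-t_1)^{-2}\asymp n/\delta$.*

*Proof.* Let $G_k(x)$ be the integral of $(t-x)^{-k}$ under the Marchenko-Pastur law with ratio $\gamma$. The half-line to the left of its support is parametrized by the increasing map
$$x(\vartheta)=(1-\vartheta)(1-\gamma/\vartheta),\qquad 0<\vartheta<\min(1,\sqrt\gamma).$$
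The Marchenko-Pastur equation $x=(1+\gamma G_1)^{-1}-G_1^{-1}$ gives, at $x=x(\vartheta)$,
$$\gamma G_1=\frac\vartheta{1-\vartheta},\qquad G_2=\frac{G_1^2}{1-\vartheta^2/\gamma},\qquad\gamma(1+xG_1)=\vartheta.\tag{10}$$
Set $\vartheta_0=\theta$ in case a. In both cases $x(\vartheta_0)=z$ and $1-\vartheta_0^2/\gamma=\delta$. Let $\vartheta=\vartheta_0+c\delta$, with $|c|$ small and fixed, and let $x=x(\vartheta)$. Then $|x-z|\asymp|c|\delta^2$, and $x$ is at distance $\asymp\delta^2$ from the support.

We claim that the eigenvalues $\tilde t_j$ of the white matrix $(\xi,X_0)'(\xi,X_0)/n$ satisfy $\tilde t_1-x\gtrsim\delta^2$ with high probability, and
$$\sum_j(\tilde t_j-x)^{-k}=dG_k(x)+O_P(n^\eta\delta^{-2k}),\qquad k=1,2.\tag{11}$$
If $\lim\gamma\ge1$, then $x$ is negative and bounded away from zero. The central limit theorem for linear spectral statistics of analytic functions (Bai and Silverstein, 2004) gives (11) with error $O_P(1)$.

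If $\lim\gamma<1$, we use eigenvalue rigidity (Bloemendal et al., 2014, Theorem 2.10). It states that, with high probability, every $\tilde t_j$ is within $n^{-2/3+\eta}\min(j,d+1-j)^{-1/3}$ of the Marchenko-Pastur $j/d$ quantile. These displacements are $o(\delta^2)$. They change the sum in (11) by at most a constant times
$$n^\eta\sum_{j\le d}n^{-2/3}j^{-1/3}\{(j/n)^{2/3}+\delta^2\}^{-k-1}\lesssim n^\eta\delta^{-2k}.$$
By monotonicity, the sum over quantiles differs from $dG_k(x)$ by $O(\delta^{-2k})$. This proves the claim. By interlacing, it also holds for the eigenvalues of $X_0'X_0/n$, and for $t_2,\dots,t_d$.

To locate $t_1$, let $B_0=X_0(X_0'X_0-nxI)^{-1}X_0'$. With high probability, $t_1>x$ if and only if the Schur complement
$$(1-\theta)\,\xi'(I-B_0)\xi/n-x$$
is positive. By (9)–(11), $\operatorname{tr}B_0/n=\vartheta+o_P(\delta)$ and $\|I-B_0\|_F^2=O_P(n/\delta)$. As $\xi$ is independent of $B_0$, Chebyshev's inequality shows that the Schur complement equals
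$$(1-\vartheta)(\gamma/\vartheta-\theta)+o_P(\delta).$$

In case a, the main term is positive and of order $\delta$ for small $c>0$. Hence $t_1-z\gtrsim\delta^2$, and the sums follow from (10) and (11) with $c=0$.

In case b, the main term is of order $|c|\delta$ and has the sign of $-c$. Hence $x(\vartheta_0-c\delta)<t_1\le x(\vartheta_0+c\delta)$ with high probability, for every small $c>0$. The sums at $t_1$ lie between the sums at these two points, and letting $c\downarrow0$ finishes the proof. $\square$

The vector $q$ is determined by the diagonal of $W$. The next lemma shows that it nevertheless behaves like an independent Gaussian vector. Since the law of $X$ is invariant under left rotations, we may write $W=O\Lambda O'$, with $O$ Haar distributed and independent of the diagonal matrix $\Lambda$. Call $R$ *spectral* if $O'RO$ is diagonal and is a function of $\Lambda$.

**Lemma 3.** *Let $R\ne0$ be spectral.*

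*a. We have*
$$q'Rq=\operatorname{tr}R+O_P(\|R\|_F),\quad q'Re=O_P\Big(\frac{\|R\|_F\log n}{\sqrt n}\Big),\quad e'Re=\frac{\operatorname{tr}R+O_P(\|R\|_F)}n .$$

*b. Suppose that $\|R\|\log^2n/\|R\|_F\to0$ and that $\operatorname{tr}R/(\sqrt n\|R\|_F)$ converges to a constant, both in probability. Then $(q'Rq-\operatorname{tr}R)/(\sqrt2\|R\|_F)\Rightarrow N(0,1)$.*

*c. If $w$ is a given column of $O$, then $w'q\Rightarrow N(0,1)$.*

*Proof.* Normalize $\|R\|_F=1$, and put $\bar R=\operatorname{tr}R/n$ and $D=O'RO-\bar RI$. Then $\|D\|_F^2=1-n\bar R^2$. Let $o_i$ be the rows of $O$, and let $M=(\Lambda-n^{-1}\operatorname{tr}\Lambda\,I)/\sqrt{2d}$. The matrices $D$ and $M$ are diagonal with trace zero, and
$$R_{ik}-\bar R\,1_{i=k}=o_i'Do_k,\qquad q_i=n\,o_i'Mo_i+(\operatorname{tr}W-d)/\sqrt{2d}.$$
In probability, the last term tends to zero, $\|M\|\to0$ and $\|M\|_F^2\to1/2$. We first show that
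$$\sum_iq_i^2(R_{ii}-\bar R)=o_P(1),\qquad\sum_{i\ne k}(q_i^2q_k^2-1)R_{ik}^2=o_P(1).\tag{12}$$

Condition on $\Lambda$. The variables $n\,o_i'Do_k$ and $n\,o_i'Mo_i$ have bounded moments of every order. For $i=k$, this follows by writing $o_i=g/\|g\|$ with $g$ standard normal, since $\|g\|$ is independent of $o_i$. For $i\ne k$ it follows by polarization, since $(o_i\pm o_k)/\sqrt2$ are uniform on the sphere.

Construct $o_1,\dots,o_4$ by Gram-Schmidt from independent standard normal vectors $g_1,\dots,g_4$. Then $\sqrt n(o_1,\dots,o_4)=(g_1,\dots,g_4)\{I_4+o_P(1)\}$. For $i,k\le4$, the variables above therefore differ from $g_i'Dg_k$ and $g_i'Mg_i$ by $o(1)$ in every $L_p$.

Now expand the conditional second moments of the sums in (12). Terms with a shared index contribute $O(1/n)$. By exchangeability and the coupling, the remaining terms contribute, up to $o(1)$, the squares of
$$E\{(g_1'Mg_1)^2g_1'Dg_1\}=8\operatorname{tr}(M^2D)$$
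and
$$E\big[\{(g_1'Mg_1)^2(g_2'Mg_2)^2-1\}(g_1'Dg_2)^2\big]=\sum_jD_{jj}^2\{(2\|M\|_F^2+8M_{jj}^2)^2-1\},$$
respectively. Both tend to zero, which proves (12). The moment bounds also give $\sum_i(R_{ii}-\bar R)^2=O_P(1/n)$. They give the claim about $e'Re$ as well, because $O'e$ is uniform on the sphere.

Let $\zeta_i$ be independent random signs. Multiplying the rows of $O$ by them preserves the law of $(O,\Lambda)$ and leaves $q$ unchanged. By (12), $q'Rq-\operatorname{tr}R$ therefore has the law of
$$\bar R(\|q\|^2-n)+\sum_{i\ne k}\zeta_i\zeta_kq_iq_kR_{ik}+o_P(1).$$
Given $(O,\Lambda)$, the sum has variance $2(1-n\bar R^2)+o_P(1)$. Unconditionally the $q_i$ are i.i.d., with $(\|q\|^2-n)/\sqrt{2n}\Rightarrow N(0,1)$ and $\max_i|q_i|\le\log n$ with high probability. This proves the first claim of part a.

In part b, the matrix of the quadratic form in $\zeta$ has zero diagonal and operator norm at most $2\|R\|\log^2n=o_P(1)$. Such a form, with bounded variance, is asymptotically normal (de Jong, 1987). Its conditional limit law is deterministic, so it is asymptotically independent of the first term. The two limiting variances add to $2$.

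Similarly, $\sqrt n\,q'Re$ has the law of
$$\bar R\sum_iq_i+\sum_iq_i(R_{ii}-\bar R)+\sum_{i\ne k}\zeta_i\zeta_kq_iR_{ik}.$$
The three terms are $O_P(1)$, $O_P(1)$ and $O_P(\log n)$, which completes part a.

Finally, $w'q$ has the law of $\sum_i\zeta_iw_iq_i$. Taking $R=ww'$ in (12) gives $\sum_iw_i^2q_i^2=1+o_P(1)$. Also $\max_i|w_iq_i|=o_P(1)$, since $w$ is uniform on the sphere. Lindeberg's theorem gives part c. $\square$

**Lemma 4.** *Let $Y\sim N(h,\Sigma)$, where $\|\Sigma\|/\|\Sigma\|_F\to0$ and $\|h\|^2=O(\|\Sigma\|_F)$. Put*
$$V=\frac{\|Y\|^2-\|h\|^2-\operatorname{tr}\Sigma}{\sqrt2\|\Sigma\|_F}.$$
*Then $Ee^{|V|}=O(1)$, and the density of $V$ converges uniformly to the standard normal density.*

*Proof.* Let $s_j$ be the eigenvalues of $\Sigma/\|\Sigma\|_F$. Since $\max_js_j\to0$ and $h'\Sigma h=o(\|\Sigma\|_F^2)$, the noncentral chi-squared moment generating function gives $Ee^{tV}\to e^{t^2/2}$ for every real $t$. Once $\max_js_j\le1/2$, concavity of the logarithm gives
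$$|Ee^{itV}|\le\prod_j(1+2t^2s_j^2)^{-1/4}\le(1+t^2/2)^{-1}.$$
Fourier inversion and dominated convergence finish the proof. $\square$

We now turn to the Bayes factor. Assumption C gives $r\gtrsim d^{3/4}$, and $r\gtrsim d^{5/6}$ if $n>n_*$. By Lemma 1,
$$\mathrm{BF}=\frac{L(a,b)}{L(a_0,0)}+o_P(1),\qquad L(a,b)=(1+a+ab^2)^{n/2}\int_{\|\mu\|=1}e^{-a\|X\mu+bq\|^2/2}\,d\mu .$$
Since $\ell/r\to1$, changing $\Delta$ by $o(1)$ lets us write
$$\Delta^2=\frac{n\theta^2b^4}{2\delta}\quad(n<n_*),\qquad\Delta^2=\frac{n\delta\theta^2b^2}{1-\theta}\quad(n>n_*).\tag{13}$$
We first prove the theorem with statistics that use the true $m$ and $s$.

*Showing the expansion below the threshold.* Define the spectral matrices
$$B=X(S-zI)^{-1}X'/n,\qquad B_2=X(S-zI)^{-2}X'/n,$$
and let $F=q'(I-B)q$. Use Lemma 2a, together with $a_0z=\theta-\gamma$ and $B^2=B+zB_2$, to get
$$\operatorname{tr}B=n\theta+o_P\big(\sqrt{n/\delta}\big),\quad\operatorname{tr}B_2=\frac{n\lambda}\delta\{1+o_P(1)\},\quad\|I-B\|_F^2=\frac{n(1-\theta)^2}\delta\{1+o_P(1)\}.$$
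Moreover $\|B\|=O_P(\delta^{-2})$ and $\|B_2\|_F^2\le\|B_2\|\operatorname{tr}B_2=O_P(n\delta^{-5})$. Lemma 3 and (9) now give
$$T:=\sqrt{\frac\delta{2n}}\Big(n-\frac F{1-\theta}\Big)\Rightarrow N(0,1),\qquad q'B_2q=\frac{n\lambda}\delta\{1+o_P(1)\}.\tag{14}$$

Let $h=-b(S-zI)^{-1}X'q/n$ and $\Sigma=\{a_0n(S-zI)\}^{-1}$. Write $a=a_0(1+\varepsilon)$, where $\varepsilon=O(b^2)$. On the unit sphere,
$$\|X\mu+bq\|^2=n(\mu-h)'(S-zI)(\mu-h)+b^2F+nz.$$
As in Kume and Wood (2005), we express the spherical integral through the density $p_{h,\varepsilon}$ of $\|Y\|^2$, where $Y\sim N\{h,\Sigma/(1+\varepsilon)\}$. This yields
$$\begin{aligned}2\log\frac{L(a,b)}{L(a_0,0)}={}&n\log\{1+\theta(\varepsilon+b^2+\varepsilon b^2)\}-a_0(1+\varepsilon)b^2F\\&-a_0\varepsilon nz-d\log(1+\varepsilon)+2\log\frac{p_{h,\varepsilon}(1)}{p_{0,0}(1)}.\end{aligned}$$
Expand the first four terms, using $nb^6\to0$, $n\theta^2=d\lambda$ and $a_0F=\theta(n-\sqrt{2n/\delta}\,T)$. Their sum is
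$$2\Delta T+\frac d2\{\varepsilon^2-\lambda(\varepsilon+b^2)^2\}+o_P(1).\tag{15}$$

For the last term, Lemma 2a and (14) give
$$\operatorname{tr}\Sigma=1+o_P\{(d\delta)^{-1/2}\},\qquad\|\Sigma\|_F^2=\frac{1+o_P(1)}{d\delta},\qquad\|\Sigma\|=O_P\Big(\frac1{n\delta^2}\Big),$$
$$\|h\|^2=\frac{b^2}n\,q'B_2q=\frac{\lambda b^2}\delta\{1+o_P(1)\}.$$
By (13), $b^2/\delta=O\{(d\delta)^{-1/2}\}$. Lemma 4 therefore applies conditionally on $X$, and
$$2\log\frac{p_{h,\varepsilon}(1)}{p_{0,0}(1)}=-\frac{d\delta}2\Big(\frac{\lambda b^2}\delta-\varepsilon\Big)^2+o_P(1).\tag{16}$$
Since $\lambda+\delta=1$, all terms involving $\varepsilon$ cancel between (15) and (16). Their sum is
$$2\Delta T-\frac{d\lambda b^4}{2\delta}+o_P(1)=2\Delta T-\Delta^2+o_P(1).$$

*Showing the expansion above the threshold.* Now $d<n$ and $a=a_0$. Let $w_j$ be the unit eigenvector of $W$ for $t_j$. Work in the eigenbasis of $S$, in which the vector $y=-a_0bX'q$ has coordinates $y_j=-a_0b\sqrt{nt_j}\,w_j'q$. Write $y=(y_1,y_\perp)$ and $\mu=(\mu_1,\mu_\perp)$, and set
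$$\Sigma=\operatorname{diag}\Big\{\frac1{a_0n(t_j-t_1)}\Big\}_{j\ge2},\qquad h=\Sigma y_\perp,\qquad B_\perp=\sum_{j\ge2}\frac{t_j}{t_j-t_1}w_jw_j'.$$

Under the uniform law on the sphere, $\mu_\perp$ has density proportional to $(1-\|\mu_\perp\|^2)^{-1/2}$ on the unit ball, and $\mu_1$ has an independent random sign. Let $U_h=1-\|Y\|^2$ with $Y\sim N(h,\Sigma)$. Completing the square in $\mu_\perp$ gives
$$\frac{L(a_0,b)}{L(a_0,0)}=(1+\theta b^2)^{n/2}e^{-a_0b^2q'(I-B_\perp)q/2}\ \frac{E\{U_h^{-1/2}\cosh(y_1\sqrt{U_h});\,U_h>0\}}{E\{U_0^{-1/2};\,U_0>0\}},\tag{17}$$
where the expectations are conditional on $X$.

Here $z=(1-\theta)(1-\vartheta_0)$. Lemma 2b gives $\operatorname{tr}B_\perp=n\vartheta_0+o_P(n\delta)$ and $\|I-B_\perp\|_F=O_P(\sqrt{n/\delta})=o_P(n\delta)$. Since $nb^4\to0$ and $n\delta b^2=O(1)$, Lemma 3a shows that the logarithm of the factor before the fraction in (17) is
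$$\frac{nb^2}2\{\theta-a_0(1-\vartheta_0)\}+o_P(1)=-\frac{\Delta^2}2+o_P(1).$$

Put $\rho^2=\delta/(1-\vartheta_0)$. The same lemmas give
$$1-\operatorname{tr}\Sigma=\rho^2+o_P(\delta),\qquad\|\Sigma\|_F\asymp(n\delta)^{-1/2},\qquad\|\Sigma\|+\|h\|^2=O_P\Big(\frac1{n\delta^2}\Big).$$
By (13), $\rho|y_1|=\Delta|w_1'q|\{1+o_P(1)\}$. By Lemma 3c, $w_1'q\Rightarrow N(0,1)$, so $\rho|y_1|=O_P(1)$.

Apply Lemma 4 to $U=U_h$ and $U=U_0$, noting that $\|\Sigma\|_F\lesssim\delta n^{-3\eta/2}$. For each fixed $c>0$, the event $|U/\rho^2-1|>c$ has conditional probability $O_P\{\exp(-n^\eta)\}$. The density of $U$ is $O_P(n)$, so $E(U^{-3/4};U>0)=O_P(n)$. The bound on $Ee^{|V|}$ gives $E\{\cosh^6(y_1\sqrt U);U>0\}=O_P(1)$.

By Hölder's inequality with exponents $6$, $3/2$ and $6$, this event contributes $o_P(1)$ to each expectation in (17). Letting $c\downarrow0$, the fraction in (17) equals $\cosh(\rho y_1)+o_P(1)$. Thus
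$$\mathrm{BF}=e^{-\Delta^2/2}\cosh(\Delta\,w_1'q)+o_P(1).$$

*Showing that standardization has no effect.* It remains to prove $T_-=T+o_P(1)$ and $T_+=|w_1'q|+o_P(1)$. Let $\Pi=I-ee'$. We have $\hat s^2=1+O_P(1/n)$, and expanding $\|x_i-\bar x\|^2$ gives
$$\tilde q:=\hat s^2\hat q=\Pi\big(q-\sqrt{2/\gamma}\,We\big)=q+c_1We+c_2e,\qquad c_1,c_2=O_P(1).\tag{18}$$

Suppose $n<n_*$. Then $\hat s^4\hat F=\tilde F(\hat s^2z)$, where
$$\tilde F(x)=\min_\beta\{\|\tilde q-\Pi X\beta\|^2-nx\|\beta\|^2\}$$
is nonincreasing in $x$. With high probability $\hat s^2z$ lies between the two points $x=z\pm n^{-1}\log n$. For either point, let $B_x=X(S-xI)^{-1}X'/n$. Since $|x-z|=o(\delta^2)$, we have $\|B_x\|_F=O_P(\sqrt{n/\delta})$, and Lemma 3a gives $e'B_xe=\theta+o_P(1)$. The Sherman-Morrison formula then shows that the minimum exists and that
$$\tilde F(x)=\tilde q'(I-B_x)\tilde q-\frac{(\tilde q'B_xe)^2}{1-e'B_xe}.$$

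Insert (18). Apart from $q'(I-B_x)q$, every term is built from forms $q'Re$ and $e'Re$, with $R$ spectral and $\|R\|_F=O_P(\sqrt{n/\delta})$. By Lemma 3a each such form is $O_P(\delta^{-1/2}\log n)$. Also $|q'(B_x-B)q|\lesssim|x-z|\,q'B_2q=O_P(\delta^{-1}\log n)$. Hence
$$\hat F=F+O_P(\delta^{-1}\log^2n)=F+o_P\big(\sqrt{n/\delta}\big),$$
which gives $T_-=T+o_P(1)$.

Suppose $n>n_*$. Let $\hat t$ be the smallest eigenvalue of $X'\Pi X/n$, with unit eigenvector $\hat u$. Lemma 2b for $n-1$ observations gives $\hat t-t_1=o_P(\delta^2)$. We have
$$W\hat w=\hat t\hat w+\omega e,\qquad\omega=e'W\hat w=(\hat t/n)^{1/2}\,\hat u'X'e=O_P(n^{-1/2}),$$
because $X'e$ is independent of $\Pi X$ and has covariance at most $I$. By (18), $\hat w'\tilde q=\hat w'q+o_P(1)$.

Write $\hat w=\chi w_1+w_\perp$ with $w_\perp$ orthogonal to $w_1$. Let $K$ be the pseudoinverse of $W-t_1I$. It is spectral. Since $z\ge(1-\theta)^2$, the zero eigenvalues of $W$ are separated from $t_1$, so $\|K\|=O_P(\delta^{-2})$ and $\|K\|_F^2=O_P(n/\delta)$. Projecting the equation for $W\hat w$ gives
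$$w_\perp=(\hat t-t_1)Kw_\perp+\omega Ke,\qquad(\hat t-t_1)\chi=-\omega\,w_1'e.$$
Since $E(\|Ke\|^2\mid\Lambda)=\|K\|_F^2/n$, the first equation gives $\|w_\perp\|=O_P\{(n\delta)^{-1/2}\}$, and so $|\chi|\to1$ in probability. The second then gives $\hat t-t_1=O_P(1/n)$. Using the first equation again, with Lemma 3a for $q'Ke$,
$$q'w_\perp=O_P(n^{-1}\delta^{-5/2})+O_P\{(n\delta)^{-1/2}\log n\}=o_P(1).$$
Thus $T_+=|w_1'q|+o_P(1)$, and Theorem 1 is proved. $\square$

### Proof of Theorem 2

Assume, along a subsequence, that $\Delta$ converges. Under $P_\infty$, $\mathrm{BF}$ is nonnegative with mean one, and by Theorem 1 its weak limit also has mean one. It is therefore uniformly integrable.

A test of level $\alpha$ for every $\mu$ has level $\alpha$ under $P_\infty$. Its worst-case power is at most its power under $P_r$, which is at most $k\alpha+E_\infty(\mathrm{BF}-k)_+$ for every $k\ge0$. Pass to the limit and minimize over $k$. This gives the Neyman-Pearson power for $N(0,1)$ against $N(\Delta,1)$ when $n<n_*$, and for $|N(0,1)|$ against $|N(\Delta,1)|$ when $n>n_*$. These are the stated expressions, and the argument used only $m=0$, $s=1$.

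Conversely, Theorem 1 and Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6) show that, under $P_r$, $T_-\Rightarrow N(\Delta,1)$ in the first case and $T_+\Rightarrow|N(\Delta,1)|$ in the second. Reject above the exact null quantile, which tends to $k_\alpha$ or $k_{\alpha/2}$. By invariance, the level and power are the same for all $(m,s,\mu)$, so the bound is attained. $\square$

### Proof of Corollary 1

Theorem 2 holds along every sequence with $\Delta$ bounded, and its limiting power is strictly increasing in $\Delta$. Fix $c\in(0,1)$. For large $n$, every radius with $\Delta\le(1-c)\Delta_\pm$ has power below $p$, while the radius with $\Delta=(1+c)\Delta_\pm$ has power above $p$. Solving (6) for $r$ and letting $c\downarrow0$ gives the first two claims.

A test may ignore observations, so $r^\dagger$ is nondecreasing in $n$. If $|n-n_*|\le d^{2/3+o(1)}$, compare with the sample sizes $\lfloor n_*-d^{2/3+\eta}\rfloor$ and $\lceil n_*+d^{2/3+\eta}\rceil$. This gives
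$$d^{5/6-\eta/4}\lesssim r^\dagger\lesssim d^{5/6+\eta/2}$$
for every small $\eta>0$. $\square$
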